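# Sharp Width Thresholds for Idealized ReLU MLPs on Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Swaroop (2026) proved that three ReLU networks built from cosine and square waves with random phases compute addition modulo $p$ almost surely as their width tends to infinity. We determine the width at which this happens, including the leading constant, as $p\to\infty$ through arbitrary integers. With the original sequential frequencies, the threshold is $(\frac98\pi^2p^2\log p)^{1/3}$ for Cos→Cos, $(\pi^2p^2\log p)^{1/3}$ for Sq→Cos, and $(\frac{63}{8}p^3\log p)^{1/4}$ for Sq→Sq. With independent uniform frequencies it falls to $3\log p/I$ for an explicit large-deviation rate $I$. In every case, with high probability, all widths below the threshold by a constant factor make an error, and all widths above it by a constant factor make none. We also locate the earlier transition in average accuracy.

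## 1 Introduction

Networks that grok modular addition (Power et al., 2022) develop periodic weights. Nanda et al. (2023) found sinusoids in transformers, and Gromov (2023) wrote down an MLP with cosine weights and random phases that solves the task. In that solution each neuron is a weak and noisy predictor, and accuracy comes from summing many of them. We ask how many are needed.

The closest work is Swaroop (2026), who observed square waves in trained ReLU MLPs and compared Gromov's construction with two square-wave variants. The main theoretical result there states that, for fixed $p$, each construction is almost surely correct at all sufficiently large widths. It rests on the strong law of large numbers and gives no width. Finite widths are compared by a heuristic signal-to-noise ratio and by experiments at $p=97$, where sequential and random frequencies perform alike.

Wang et al. (2026, Proposition 3) use Hoeffding's inequality to prove large-width correctness of the cosine construction, for prime $p$ and prescribed nonzero frequencies. McCracken et al. (2025, Theorem 4.7) show that $O(\log p)$ random frequencies suffice when the logits are modeled as an exact sum of cosines, which omits the noise of individual ReLU neurons. Both results are sufficient conditions. For random frequencies, Hoeffding's inequality and a union bound extend the $O(\log p)$ bound to the actual network, but give neither the right constant nor a converse.

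**Contribution.** We prove matching upper and lower bounds on the width of all three constructions, under both frequency rules and without assuming that $p$ is prime. Under both rules the thresholds satisfy Sq→Cos $<$ Cos→Cos $<$ Sq→Sq, which proves the ranking suggested by Swaroop's heuristic. Two effects that the heuristic misses also appear. With sequential frequencies, square output weights change the *exponent* of the threshold. Sequential frequencies also require **polynomial** width where random ones require **logarithmic** width.

## 2 Method

Neuron $i\in\{0,1,2,\dots\}$ has a frequency $k_i$ and phases $\phi_a^{(i)},\phi_b^{(i)}$. The phases are independent, uniform on $[-\pi,\pi]$, and independent of the frequencies. The width-$N$ network uses the first $N$ neurons. On input $(a,b)\in\mathbb Z_p^2$, its logit for class $c$ is

$$
L_c=\sum_{i<N}\mathrm{ReLU}\Big(f\big(\tfrac{2\pi k_ia}{p}-\phi_a^{(i)}\big)+f\big(\tfrac{2\pi k_ib}{p}-\phi_b^{(i)}\big)\Big)\,g\big(\tfrac{2\pi k_ic}{p}-\phi_a^{(i)}-\phi_b^{(i)}\big).
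$$

With $\mathrm{sq}=\operatorname{sign}\circ\cos$, the constructions Cos→Cos, Sq→Cos and Sq→Sq take $(f,g)=(\cos,\cos)$, $(\mathrm{sq},\cos)$ and $(\mathrm{sq},\mathrm{sq})$. Frequencies are *sequential* if $k_i=i$, as in Swaroop's theorem. They are *random* if the $k_i$ are independent and uniform on $\mathbb Z_p$.

An input is *correct* if $L_{a+b}$ strictly exceeds every other logit. The *accuracy* is the fraction of correct inputs, and the network is *perfect* if its accuracy is $1$.

We call $N_p$ a *sharp threshold* if, for each $\varepsilon>0$, the following holds with probability tending to $1$ as $p\to\infty$: the network is imperfect at **every** width $N\le(1-\varepsilon)N_p$ and perfect at **every** width $N\ge(1+\varepsilon)N_p$. Logarithms are natural.

## 3 Results

**Theorem 1.** *With sequential frequencies, the constructions have the sharp thresholds*

$$
N_{\rm seq}=\begin{cases}\big(\tfrac98\pi^2p^2\log p\big)^{1/3}&\text{Cos→Cos},\\[2pt] \big(\pi^2p^2\log p\big)^{1/3}&\text{Sq→Cos},\\[2pt] \big(\tfrac{63}{8}p^3\log p\big)^{1/4}&\text{Sq→Sq}.\end{cases}
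$$

### 3.1 Random Frequencies

Let $A,B,\Delta$ be independent uniform angles, and put

$$
h=\mathrm{ReLU}(f(A)+f(B)),\quad S=A+B,\quad T=S+\Delta,\quad D(A,B,\Delta)=h\,(g(S)-g(T)).
$$

Thus $D$ is one neuron's contribution to the gap between the correct logit and a competitor. Define

$$
Z(\lambda)=\mathbb E e^{-\lambda D},\qquad I=-\log\min_{\lambda\ge0}Z(\lambda).
$$

**Theorem 2.** *With random frequencies, each construction has the sharp threshold $3\log p/I$. Moreover,*

$$
I_{\text{Sq→Cos}}>I_{\text{Cos→Cos}}>I_{\text{Sq→Sq}}=\log\frac{16}{14+\sqrt3}.
$$

### 3.2 Average Accuracy

A typical input becomes correct before the worst input does. Put

$$
m=\mathbb E[hg(S)],\qquad \psi(t)=\mathbb Ee^{tg(T)},\qquad J=\max_{\lambda\ge0}\{\lambda m-\mathbb E\log\psi(\lambda h)\}.
$$

Let $z_N=(\gamma N^{\beta+1}/p^\beta)^{1/2}$, with $\beta$ and $\gamma$ from Table 1.

**Theorem 3.** *Let $p\to\infty$ and $N=N(p)\to\infty$.*

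*(a) Suppose the frequencies are sequential and $z_N\to z\in(0,\infty)$. Let $\zeta_1,\zeta_2,\dots$ be independent standard Gaussians. The expected accuracy tends to $\mathbb P(|\zeta_1|<z)$ for Cos→Cos and Sq→Cos. For Sq→Sq it tends to*

$$
\mathbb P\big(\zeta_1+\dots+\zeta_n<zn^2\text{ for all }n\ge1\big)^2 .
$$

*(b) Suppose the frequencies are random, and fix $\varepsilon>0$. The expected accuracy tends to $0$ if $N\le(1-\varepsilon)\log p/J$, and to $1$ if $N\ge(1+\varepsilon)\log p/J$.*

**Table 1.** Constants for each construction, where $v=\mathbb Eg(T)^2$ and $q=v\,\mathbb Eh^2$. The last two columns are rounded values of the formulas above.

| Construction | $m$ | $v$ | $q$ | $\beta$ | $\gamma$ | $3/I$ | $1/J$ |
|---|---|---|---|---|---|---|---|
| Cos→Cos | $\frac4{3\pi^2}$ | $\frac12$ | $\frac14$ | 2 | $\frac{64}{27\pi^2}$ | 134 | 26.2 |
| Sq→Cos | $\frac2{\pi^2}$ | $\frac12$ | $\frac12$ | 2 | $\frac8{3\pi^2}$ | **129** | **23.3** |
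| Sq→Sq | $\frac14$ | 1 | 1 | 3 | $\frac49$ | 178 | 30.6 |

## 4 Theoretical Analysis

With sequential frequencies and $N\ll p$, the closest competitors are the classes $a+b\pm1$. The margin against either has signal-to-noise ratio asymptotic to $z_N$. We show that its largest downward fluctuation over all inputs is asymptotic to $\sqrt{2\log n_N}$ standard deviations, where $n_N=N^2$ for cosine outputs and $n_N=pN$ for square outputs. Equating the two quantities gives Theorem 1. With random frequencies, there are about $p^3$ choices of input and competitor, and a typical choice fails with probability about $e^{-NI}$.

The work lies in the converses, because margins at distant inputs can be strongly correlated. An unlikely configuration can occur only if all its linear projections occur, and a projection may be a greater obstacle than the configuration itself. This principle is known from nonhierarchical random energy models (Bolthausen and Kistler, 2006) and from thresholds for random linear codes (Mosheiff et al., 2020). We adapt it to angles on a torus and prove that no projection is an obstacle for these networks. A truncated second moment then shows that errors are not too unlikely, and concentration makes them likely, a combination used by Frieze (1990).

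The rate $J$ is a generalized mutual information in the sense of mismatched decoding (Merhav et al., 1994), with the output weights serving as the codebook. Appendices A and B contain the proofs.

## 5 Discussion

The useful signal-to-noise ratio is that of the margin against the nearest competitor. When the output angle moves by a small amount $\Delta$, the expected margin of a neuron has order $\Delta^2$ in all three constructions. Its variance has order $\Delta^2$ for cosine outputs and order $\Delta$ for square outputs. This is why the output waveform changes the exponent in Theorem 1. The input waveform changes only the constant: square inputs save a factor of $(9/8)^{1/3}$.

The results do not conflict with Swaroop's observation that the two frequency rules agree at $p=97$. The widths needed there exceed $p$, so the sequential rule already cycles through every frequency. For Sq→Cos, the leading-order formulas of Theorems 1 and 2 cross only near $p\approx4000$.

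**Limitations.** The theorems are asymptotic in $p$, and Theorem 1 should not be used as a numerical prediction for small moduli. They concern independent random phases. Trained or designed phases may need fewer neurons.

## 6 Conclusion

The almost-sure correctness of the idealized ReLU networks sets in at a sharp and explicit width. Its order is $p^{2/3}(\log p)^{1/3}$ or $p^{3/4}(\log p)^{1/4}$ for sequential frequencies, and $\log p$ for random frequencies. Under both rules, square input waves with cosine output waves become perfect first.

## A Theoretical Proofs

### A.1 Framework and Definitions

**Setup.** Write $\|\theta\|$ for the distance from $\theta$ to $2\pi\mathbb Z$. For an input $(a,b)$ and an offset $0<|s|\le p/2$, put

$$
A_i=\tfrac{2\pi k_ia}p-\phi_a^{(i)},\qquad B_i=\tfrac{2\pi k_ib}p-\phi_b^{(i)},\qquad \Delta_i=\tfrac{2\pi k_is}p .
$$

The pair $(A_i,B_i)$ is uniform and independent of $k_i$. The margin is

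$$
M_N(a,b,s)=L_{a+b}-L_{a+b+s}=\sum_{i<N}D_i,\qquad D_i=D(A_i,B_i,\Delta_i),\qquad |D_i|\le4.
$$

Let $R=A-B$. Adding $\pi$ to both $A$ and $B$ negates the preactivation and preserves $S$ and $R$ modulo $2\pi$. Hence

$$
\mathbb P(h>0\mid S)\le\tfrac12,\qquad \mathbb P(h>0\mid R)\le\tfrac12. \tag{1}
$$

For cosine inputs, $\mathbb P(h>0)=\frac12$. Conditionally on this event, $h=2\cos u\cos u'$ and $S=2u$, with $u,u'$ independent and uniform on $(-\frac\pi2,\frac\pi2)$. In particular, for Cos→Cos,

$$
-D\le h(1-\cos S)\le 4\cos u\sin^2u\le2.
$$

For square inputs and given $S\in[-\pi,\pi]$, $h$ is twice the indicator that $A$ lies in an arc of length $\pi-|S|$.

**Expected value.** For fixed $\Delta$, Swaroop (2026, Appendix A) computes $\mathbb ED=m(1-\cos\Delta)$ for cosine outputs. For Sq→Sq, $\mathbb ED=\|\Delta\|^2/\pi^2$ when $\|\Delta\|\le\frac\pi2$, and $\mathbb ED\ge\frac14$ otherwise.

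**Variance.** The conditional moment $\mathbb E[h^2\mid S]$ equals $\frac12(1+\cos S)$ for cosine inputs and $2(1-|S|/\pi)$ for square inputs. In both cases its values at $S$ and $S+\pi$ have a constant sum. Thus $h^2$ is uncorrelated with every $\pi$-periodic function of $S$. For fixed $\Delta$ this gives

$$
\mathbb ED^2=2q(1-\cos\Delta)\ \ \text{(cosine outputs)},\qquad \mathbb ED^2=4\|\Delta\|/\pi\ \ \text{(Sq→Sq)}. \tag{2}
$$

**Counting.** We use the following consequence of the Smith normal form. At a uniform point of $\mathbb Z_p^d$, a system of $r$ linearly independent integer forms with bounded coefficients takes any given value with probability $O(p^{-r})$.

All our converses use one form of the second moment method.

**Lemma 1.** *Let $X$ be finite. For $x\in X$, let $\Lambda_x\ge0$ have mean $1$, and put $d\mathbb Q_x=\Lambda_x\,d\mathbb P$. Partition $X^2$ into nonempty classes $\mathcal R_1,\dots,\mathcal R_k$. Suppose an event $\mathcal E$, positive random variables $G_{x,j}$ and a number $\kappa$ satisfy:*

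1. *$\mathbb E[\Lambda_x\Lambda_y/G_{x,j}]\le\kappa$ whenever $(x,y)\in\mathcal R_j$.*
2. *For each $x$, with $\mathbb Q_x$-probability at least $\frac12$, $\mathcal E$ occurs and $G_{x,j}\le\kappa|X|^2/|\mathcal R_j|$ for all $j$.*

*Then $\mathbb P(\mathcal E)\ge1/(4k\kappa^2)$.*

*Proof.* Let $\mathcal E_x$ be the event in condition 2 and $W=|X|^{-1}\sum_x\Lambda_x\mathbf 1_{\mathcal E_x}$. Then $\mathbb EW\ge\frac12$, and each class contributes at most $\kappa^2$ to $\mathbb EW^2$. Since $W$ vanishes off $\mathcal E$, Cauchy–Schwarz gives the claim. ∎

### A.2 Sequential Frequencies

**Lemma 2.** *There is $c_0>0$ such that, for all $N\ge2$ and all $a,b,s$,*

$$
\mathbb P(M_N(a,b,s)\le0)\le e^{-c_0N\omega^\beta},\qquad \omega=\min(1,N|s|/p).
$$

*Proof.* Let $\theta=2\pi|s|/p\le\pi$. In each construction $\mathbb EM_N\gtrsim\sum_{i<N}(1-\cos i\theta)$. If $N\theta\ge2\pi$, this sum is at least $N-\pi/\theta\ge N/2$. Otherwise the terms $i\le N/2$ contribute $\gtrsim N^3\theta^2$. So $\mathbb EM_N\gtrsim N\omega^2$.

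For cosine outputs, $|D_i|=O(\omega)$ and Hoeffding's inequality applies. For Sq→Sq, the variance is $O(N\omega)$ by (2), and Bernstein's inequality applies. ∎

Let $\mathcal W$ be the set of widths in $[p^{1/12},p^{4/5}]$ for cosine outputs, and in $[\frac12p^{2/3},p^{4/5}]$ for Sq→Sq. For fixed $s$, the mean $\mu_{N,s}$ and variance $\sigma_{N,s}^2$ of the margin satisfy, uniformly on $\mathcal W$,

$$
\begin{aligned}
\mu_{N,s}&\sim\frac{2\pi^2m\,s^2N^3}{3p^2},&\sigma_{N,s}^2&\sim\frac{4\pi^2q\,s^2N^3}{3p^2}&&\text{(cosine outputs)},\\
\mu_{N,s}&\sim\frac{4s^2N^3}{3p^2},&\sigma_{N,s}^2&\sim\frac{4|s|N^2}{p}&&\text{(Sq→Sq)}.
\end{aligned}
$$

Therefore $\mu_{N,s}/\sigma_{N,s}\sim|s|^{\beta/2}z_N$, and $|D_i|=O(p^{-1/24}\sigma_{N,s})$.

Recall that $n_N=N^2$ for cosine outputs and $n_N=pN$ for Sq→Sq. Put

$$
t_N=\sqrt{2\log n_N},\qquad \xi_{N,s}(a,b)=\frac{\mu_{N,s}-M_N(a,b,s)}{\sigma_{N,s}},\qquad \Xi_{N,s}=\max_{a,b}\xi_{N,s}(a,b).
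$$

On $\mathcal W$ we have $t_N\asymp\sqrt{\log p}$.

**Lemma 3.** *Fix $s\ne0$ and $\eta>0$. With probability tending to $1$, all $N\in\mathcal W$ satisfy $\Xi_{N,s}\le(1+\eta)t_N$ and $\Xi_{N,1}\ge(1-\eta)t_N$.*

*Proof.* Fix a small $\delta>0$. Call $(N,a,b)$ and $(N',a',b')$ neighbors if $N\le N'\le(1+\delta)N$ and $|a-a'|,|b-b'|\le\delta p/N$. For Sq→Sq, require also that $a+b\equiv a'+b'$.

Between neighbors, each of the first $N$ pairs $(A_i,B_i)$ moves by $O(\delta)$. The mean squared change in $h$ is then $O(\delta)$, and for Sq→Sq this holds conditionally on $S$. For cosine outputs, the factor $g(S)-g(S+\Delta_i)$ has size and Lipschitz constant $O(|\Delta_i|)$. For Sq→Sq, that factor is unchanged and is nonzero with probability $O(|\Delta_i|)$. The additional neurons contribute variance $O(\delta\sigma_{N,s}^2)$. Hence the difference of the two margins has variance $O(\delta\sigma_{N,s}^2)$.

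Apply Bernstein's inequality and a union bound over at most $p^6$ pairs. With high probability, the centered margins of all neighbors differ by $O(\sigma_{N,s}\sqrt{\delta\log p})$. Since $\delta$ is arbitrary, it suffices to prove each bound on a geometric grid of $O(\log p)$ widths, with failure probability $p^{-\Omega(1)}$ per width.

For the upper bound it also suffices to consider a net of $O_\delta(n_N)$ inputs. At each net point, Bernstein's inequality gives $\mathbb P(\xi_{N,s}>(1+\eta)t_N)\le n_N^{-(1+\eta)^2+o(1)}$. A union bound finishes this case.

For the lower bound, Sections A.3 and A.4 show that for every $\eta>0$, uniformly on $\mathcal W$,

$$
\mathbb P\big(\Xi_{N,1}\ge(1-\eta)t_N\big)\ge p^{-o(1)}. \tag{3}
$$

We use Klein and Rio (2005, Theorems 1.1(c) and 1.2(c)). Let $\Xi$ be the maximum of finitely many sums, where the $i$-th term of each sum is a centered function of the $i$-th member of a common independent sequence. If all terms are bounded by $b_0$ and each sum has variance at most $1$, then

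$$
\mathbb P(|\Xi-\mathbb E\Xi|\ge r)\le2\exp\Big(-\frac{r^2}{2+4b_0\mathbb E\Xi+3b_0r}\Big).
$$

Here $b_0=O(p^{-1/24})$, and $\mathbb E\Xi_{N,1}=O(\sqrt{\log p})$ by Bernstein's inequality. A deviation of $\eta t_N$ thus has probability $p^{-\Omega(1)}$. By (3), $\mathbb E\Xi_{N,1}\ge(1-2\eta)t_N$. Hence $\Xi_{N,1}\ge(1-3\eta)t_N$ except with probability $p^{-\Omega(1)}$. ∎

**Correctness (proof of Theorem 1).** The ratio $z_N/t_N$ increases on $\mathcal W$. For fixed $x>0$ and $N\sim xN_{\rm seq}$ it tends to $x^{(\beta+1)/2}$, because $t_N^2\sim\frac83\log p$ for cosine outputs and $t_N^2\sim\frac72\log p$ for Sq→Sq.

By Lemma 3, with high probability every $N\in\mathcal W$ with $N\le(1-\varepsilon)N_{\rm seq}$ has a negative margin. Widths below $\mathcal W$ are treated in Sections A.3 and A.4.

Now let $N\ge(1+\varepsilon)N_{\rm seq}$, and take a large constant $s_0$. If $|s|>s_0$ or $N>s_0N_{\rm seq}$, Lemma 2 bounds the failure probability by $p^{-5}$ for $N\le p$, and by $e^{-c_0N}$ for $N>p$. The sum over all such $(N,a,b,s)$ is $o(1)$. The remaining cases have $N\in\mathcal W$ and bounded $s$, and Lemma 3 makes all their margins positive. ∎

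**Tilting.** We prepare the proof of (3). Take $s=1$, and write $t=t_N$ and $\sigma=\sigma_{N,1}$. We will choose centered functions $V_i$ of $(A,B)$ with

$$
|V_i|=O(p^{-1/25}),\qquad \sum_{i<N}\mathbb EV_i^2\le(1+o(1))t^2.
$$

Let $V_i(x)$ be the value at the angles of neuron $i$ on input $x$. Let $\bar V_i$ be a conditional expectation of $V_i$, where the choices $0$ and $V_i$ are allowed. Set

$$
\Lambda_x=\prod_{i<N}(1+V_i(x)),\qquad G_x=\prod_{i<N}(1+\bar V_i(x)).
$$

The ratio $(1+V_i)/(1+\bar V_i)=1+(V_i-\bar V_i)/(1+\bar V_i)$ has mean $1$. Independence and Cauchy–Schwarz give

$$
\log\mathbb E[\Lambda_x\Lambda_y/G_x]\le\sum_i\mathbb E\big[(V_i-\bar V_i)(x)\,V_i(y)\big]+o(1). \tag{4}
$$

Under $\mathbb Q_x$ the neurons remain independent. Expanding the logarithm shows that $\log G_x$ has mean $\frac12\sum_i\mathbb E\bar V_i^2+o(1)$ and variance $O(\log p)$. So, with $\mathbb Q_x$-probability tending to $1$,

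$$
\log G_x\le\tfrac12\sum_i\mathbb E\bar V_i^2+o(\log p). \tag{5}
$$

Finally, under $\mathbb Q_x$ the variable $\xi_{N,1}(x)$ has variance at most $2$ and mean

$$
-\sigma^{-1}\sum_i\mathbb E[V_iD_i]. \tag{6}
$$

### A.3 Cos→Cos and Sq→Cos

**Fluctuations.** Put $Y=h\sin S$. Then $\mathbb EY=0$, $\mathbb EY^2=q$ and $D=\Delta Y+O(\Delta^2)$.

Each line $U\subset\mathbb Q^2$ through the origin carries at most half of the Fourier energy of $Y$. For the lines spanned by $(1,\pm1)$, the energies are $\mathbb E(\mathbb E[Y\mid S])^2$ and $\mathbb E(\mathbb E[Y\mid R])^2$, so this follows from (1) and Cauchy–Schwarz. Exchanging $A$ and $B$ sends any other line to a different line with equal energy.

Let $Y_0$ be a finite Fourier partial sum of $Y$ with $\mathbb EY_0^2\ge(1-\eta/2)q$. Take $X=\mathbb Z_p^2$ and $V_i=-(t\Delta_i/\sigma)Y_0$. The mean (6) is at least $(1-\eta/2-o(1))t$. Hence the event in (3) has $\mathbb Q_x$-probability tending to $1$.

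Call a mode $u\in\mathbb Z^2$ of $Y_0$ *resonant* for $(x,y)$ if $\theta_u=2\pi u\cdot(x-y)/p$ satisfies $\|\theta_u\|<\log p/N$. Partition the pairs into the following boundedly many classes. The last column comes from (5) and $t^2=4\log N$.

| Span of resonant modes | Fraction of pairs | $\bar V_i$ | Bound on $G_x$ |
|---|---|---|---|
| $\{0\}$ | $\le1$ | $0$ | $1$ |
| a given line $U$ | $O(\log p/N)$ | the modes of $V_i$ in $U$ | $Np^{o(1)}$ |
| $\mathbb Q^2$ | $O(\log^2p/N^2)$ | $V_i$ | $N^2p^{o(1)}$ |

In each class, only nonresonant modes remain in $V_i-\bar V_i$. By summation by parts, such a mode contributes

$$
\frac{t^2}{\sigma^2}|\widehat Y_0(u)|^2\sum_{i<N}\Delta_i^2\cos(i\theta_u)=O\Big(\frac{t^2}{N\|\theta_u\|}\Big)=O(1)
$$

to (4). Lemma 1 applies with $\kappa=p^{o(1)}$ and proves (3).

**Small widths.** Let $N<p^{1/12}$. For Sq→Cos, the input weights of neuron $i$ change sign at most $2i$ times around $\mathbb Z_p$. Since $N(N-1)<p$, two consecutive values of $b$ produce identical logits, and the network is imperfect.

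For Cos→Cos, positivity of both margins $M_N(0,0,\pm1)$ requires an active neuron $j\ge1$ and

$$
\Big|\sum_iY(A_i,B_i)\sin\Delta_i\Big|<\sum_i\Delta_i^2 .
$$

Given the other neurons, this confines $Y(A_j,B_j)=2\cos u\sin2u\cos u'$ to an interval of length $r=O(N^3/p)$. Then either $|2\cos u\sin 2u|<\sqrt r$, or $\cos u'$ is confined to an interval of length $\sqrt r$. Each event has probability $O(r^{1/4})$. Summing over $j<N<p^{1/12}$ gives $O(p^{-1/48})$.

### A.4 Sq→Sq

**Fluctuations.** Take $V_i=-(t/\sigma)(D_i-\mathbb ED_i)$, so that (6) equals $t$. The term $D_i$ vanishes unless $S_i=A_i+B_i$ lies in

$$
\mathcal F_i=(\tfrac\pi2-\Delta_i,\tfrac\pi2)+\pi\mathbb Z.
$$

Suppose the labels of $x$ and $y$ differ by $e$. Then $D_i(x)D_i(y)\ne0$ requires $\operatorname{dist}(2ie/p,\mathbb Z)\le\epsilon$, where $\epsilon=2N/p$. Put $\delta=1/\log p$, and call $e$ *exceptional* if this inequality holds for at least $\delta N$ indices $i<N$.

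There are $O(\delta^{-4})$ exceptional values. This is a case of Vinogradov's lemma (see Green and Tao, 2012), and we include the argument. Two of the indices differ by some $1\le d\le2/\delta$, so $\rho=\operatorname{dist}(2de/p,\mathbb Z)\le2\epsilon$. Suppose $\rho>0$. Along a residue class modulo $d$, the point $2ie/p$ moves modulo $1$ in steps of length $\rho$. It passes through $[-\epsilon,\epsilon]$ at most $N\rho/d+2$ times, with at most $4\epsilon/\rho$ points in each passage. Hence

$$
\delta N\le4\epsilon N+8d\epsilon/\rho.
$$

Since $\epsilon=o(\delta)$, we get $\rho\le32d/(\delta p)$, which also holds if $\rho=0$. For each $d$ this leaves $O(\delta^{-2})$ values of $2de$ modulo $p$, each arising from at most $2d$ values of $e$. Summing over $d$ proves the count.

Greedily choose $\mathcal C\subset\mathbb Z_p$ with $|\mathcal C|\gtrsim p/\log^4p$ and no exceptional difference between distinct elements. Let $X=\{(a,b):a+b\in\mathcal C\}$. We divide the pairs $x=(a,b)$, $y=(a',b')$ into three classes.

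*Different labels.* Take $\bar V_i=0$. We have $\operatorname{Cov}(D_i(x),D_i(y))\le\mathbb E[D_i(x)D_i(y)]$. The right side is $O(N/p)$ by (2), and it vanishes for all but $\delta N$ indices. So (4) is at most $O(\delta t^2)=O(1)$.

*Equal labels, with $\theta=2\pi(a-a')/p$ satisfying $\|k\theta\|\ge\log p/N$ for all $1\le k\le\log p$.* Take $\bar V_i=\mathbb E[V_i\mid S]$. This class has fraction at most $1/|\mathcal C|$. By (1) and (5),

$$
G_x\le e^{t^2/4}p^{o(1)}\le p^{1+o(1)}.
$$

The event $S_i\in\mathcal F_i$ has probability $\Delta_i/\pi$. Given such an $S_i$, $D_i$ is $\pm4$ times the indicator of an arc of length $\frac\pi2+O(\Delta_i)$ in $A_i$. Let $\Gamma$ be the autocovariance function of the indicator of a quarter circle. It has mean zero and Fourier coefficients $O(k^{-2})$. The sum in (4) equals

$$
\frac{t^2}{\sigma^2}\sum_{i<N}\frac{16\Delta_i}\pi\big(\Gamma(i\theta)+O(\Delta_i)\big).
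$$

Use summation by parts on the modes $|k|\le\log p$ of $\Gamma$, and bound the remaining modes absolutely. The result is $O(t^2/\log p+t^2N/p)=O(1)$.

*All remaining pairs.* Take $\bar V_i=V_i$, so the sum in (4) vanishes. This class has fraction $O(\log^3p/(N|\mathcal C|))$, and (5) gives $G_x\le p^{1+o(1)}N$.

Lemma 1 applies with $\kappa=p^{o(1)}$ and proves (3).

**Small widths.** Given $(b,c)$, put $a=c-b$. Write $h_i$ for the activation of neuron $i$ and $g_i(c)$ for its output weight. A perfect network has

$$
0<M_N(a,b,1)+M_N(a,b+1,-1)=\sum_i\big(h_i(a,b)-h_i(a,b+1)\big)\big(g_i(c)-g_i(c+1)\big).
$$

Some neuron must therefore change its input weight at $b$ and its output weight at $c$. Neuron $i$ does so for at most $4i^2$ pairs $(b,c)$. Hence $p^2\le4N^3/3$, which excludes every width below $\mathcal W$.

### A.5 Random Frequencies

Let $\ell$ be a probability density of $\theta=(A,B,\Delta)$ relative to the uniform measure. For a subspace $U\subset\mathbb Q^3$, let $\ell_U$ retain the Fourier modes in $U$. This is the conditional expectation of $\ell$ given the angles $u\cdot\theta$ for $u\in U\cap\mathbb Z^3$. Put

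$$
K_\ell(U)=\mathbb E[\ell_U\log\ell_U].
$$

**Lemma 4.** *Let $\ell$ be bounded above and away from zero, with $\mathbb E[\ell D]<0$, and let $\Theta>0$. There are $c_1>0$ and $N_0$ such that the following hold for large $p$ and $N_0\le N\le\log p/\Theta$.*

*(a) If $K_\ell(U)\le\Theta\dim U$ for all $U$, the network is perfect with probability at most $e^{-c_1N}$.*

*(b) If $(A,B)$ is uniform under $\ell$ and $K_\ell(\mathbb Q^3)\le\Theta$, the input $(0,0)$ is correct with probability at most $e^{-c_1N}$.*

*Proof.* Convolution with a Fejér kernel commutes with the projections and, by convexity, does not increase any $K_\ell(U)$. We may thus assume that $\ell$ is a positive trigonometric polynomial with $\mathbb E[\ell D]=-4\tau<0$.

Put $\delta=\tau^2/200$. The functions $F_U=\ell/\ell_U$ form a finite family of smooth functions. Choose $L\ge\deg\ell$ such that, for all $U$,

$$
\sum_{|u|_\infty>L}|\widehat F_U(u)|\cdot\sum_{u'}|\widehat\ell(u')|\le\delta. \tag{7}
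$$

Let $X$ consist of the triples $x=(a,b,s)$ in which $s$ has additive order greater than a large constant $r_0>L$. This excludes only $O(1)$ offsets. In case (b), require also $a=b=0$. Let $\theta_i(x)=(A_i,B_i,\Delta_i)$ and $\Lambda_x=\prod_i\ell(\theta_i(x))$, which has mean $1$.

The character $\exp\sqrt{-1}\,(u\cdot\theta_i(x)-u'\cdot\theta_i(y))$ has mean $1$ if

$$
u_1=u_1',\qquad u_2=u_2',\qquad u\cdot x\equiv u'\cdot y\pmod p,
$$

and mean $0$ otherwise. Call such a pair $(u,u')$ a *relation*, and call it *short* if its entries are at most $L$ in absolute value. Partition $X^2$ by the set of short relations. There are boundedly many classes. For a given class, let $U$ be the span of the first components $u$, and put $G_x=\prod_i\ell_U(\theta_i(x))$.

The conditional expectation of $F_U$ onto $U$ is $1$. Thus $\widehat F_U(0)=1$ and $\widehat F_U$ vanishes on $U\setminus\{0\}$. The only short relation with $u=0$ is $(0,0)$, since $r_0>L$. Expanding in Fourier series and using (7) gives

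$$
\mathbb E[\Lambda_x\Lambda_y/G_x]=\big(\mathbb E[F_U(\theta_0(x))\,\ell(\theta_0(y))]\big)^N\le e^{\delta N}.
$$

Under $\mathbb Q_x$ the $\theta_i(x)$ are independent and identically distributed. The means of $D$ and $\log\ell_U$ are Riemann sums in $\Delta$ of functions of bounded variation. For large $r_0$ they are within $\tau$ of $-4\tau$ and within $\delta$ of $K_\ell(U)$, respectively. By Chebyshev's inequality, for large $N_0$ and with $\mathbb Q_x$-probability at least $\frac12$,

$$
M_N(x)\le-2\tau N\quad\text{and}\quad G_x\le e^{N(K_\ell(U)+2\delta)}\text{ for every class}.
$$

In case (a), $e^{NK_\ell(U)}\le p^{\dim U}$, and the class has fraction $O(p^{-\dim U})$. In case (b), either $U=\mathbb Q^2\times\{0\}$ and $G_x=1$, or $U=\mathbb Q^3$. In the latter case $e^{NK_\ell(U)}\le p$ and the class has fraction $O(1/p)$. In both cases Lemma 1 gives

$$
\mathbb P\Big(\min_{x\in X}M_N(x)\le-2\tau N\Big)\gtrsim e^{-4\delta N}.
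$$

Replacing one neuron changes the minimum by at most $8$. By McDiarmid's inequality, a deviation of $\tau N$ in a given direction has probability at most $e^{-\tau^2N/32}$. Since $4\delta<\tau^2/32$, the mean of the minimum is at most $-\tau N$ for large $N_0$. The minimum is therefore positive with probability at most $e^{-\tau^2N/32}$. ∎

Let $\lambda_*$ minimize $Z$, and write $Z_*=Z(\lambda_*)=e^{-I}$.

**Lemma 5.** *For $\ell=e^{-\lambda_*D}/Z_*$, every subspace $U\subset\mathbb Q^3$ satisfies $K_\ell(U)\le\frac I3\dim U$.*

This is proved in Appendix B, which also gives the enclosures in Table 2.

**Correctness (proof of Theorem 2).** We start with the converse. Take $\ell=e^{-\lambda D}/Z(\lambda)$ with $\lambda$ slightly above $\lambda_*$. Strict convexity of $Z$ gives $\mathbb E[\ell D]<0$. As $\lambda\downarrow\lambda_*$ the densities converge uniformly, so $K_\ell(U)$ converges uniformly in $U$. By Lemma 5, Lemma 4(a) applies with $\Theta=I/(3(1-\varepsilon))$.

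For any constant $N_1\ge N_0$, the probability that some width in $[N_1,3(1-\varepsilon)\log p/I]$ is perfect is thus $O(e^{-c_1N_1})$.

Now fix $N<N_1$ and draw two independent uniform inputs. Each fixed nontrivial character of the resulting $4N$ angles $A_i,B_i$ has mean $O(1/p)$, so these angles converge to independent uniform ones. By first and second moments, the fraction of inputs at which no neuron is active converges in probability to $\mathbb P(h=0)^N>0$. Such inputs are incorrect. Letting $N_1\to\infty$ completes the converse.

For the upper bound, let $s$ have additive order $r$. Then $\mathbb P(M_N\le0)\le Z_r(\lambda)^N$, where $Z_r$ is defined like $Z$ with $\Delta$ uniform on the multiples of $2\pi/r$. Bounded variation gives $Z_r(\lambda_*)=Z_*+O(1/r)$. For a large constant $r_0$, the sum over all triples with $r>r_0$ and all $N\ge3(1+\varepsilon)\log p/I$ is therefore $o(1)$.

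Only $O(p^2)$ triples have $2\le r\le r_0$. For these it suffices to find $\lambda$ with $1-Z_r(\lambda)>2I/3$. By (2), $\mathbb ED^2\le2q$ for every $r\ge2$. Also, $\mathbb ED=m$ for cosine outputs, and $\mathbb ED\ge\frac14-\frac1{4r^3}>0.24$ for Sq→Sq (Swaroop, 2026, Lemma 1).

We use $e^{-x}\le1-x+Cx^2$, which holds with $C=0.59$ for $x\ge-0.44$ and with $C=0.63$ for $x\ge-0.64$. Recalling that $-D\le2$ for Cos→Cos, we obtain:

| Construction | $\lambda$ | $C$ | $1-Z_r(\lambda)\ge$ | $2I/3\le$ |
|---|---|---|---|---|
| Cos→Cos | 0.22 | 0.59 | 0.0154 | 0.0150 |
| Sq→Cos | 0.16 | 0.63 | 0.0162 | 0.0156 |
| Sq→Sq | 0.10 | 0.59 | 0.0122 | 0.0113 |

The last column, and the ordering of the rates $I$, follow from Table 2. ∎

### A.6 Average Accuracy

Every input is correct with the same probability, so we consider $(0,0)$.

**Proof of Theorem 3(a).** By Lemma 2, the total failure probability from offsets $|s|>s_0$ tends to $0$ as $p\to\infty$ and then $s_0\to\infty$. For $|s|\le s_0$, apply the multivariate Lindeberg theorem to the margins divided by $\sigma_{N,1}$. Their means tend to $zs^2$.

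For cosine outputs, $D=\Delta Y+O(\Delta^2)$, so the joint limit is $(zs^2+s\zeta_1)_s$. These values are all positive exactly when $|\zeta_1|<z$.

For Sq→Sq, let $|s|\le|s'|\le s_0$ and let $p$ be large. Then $D_i(s)D_i(s')$ equals $D_i(s)^2$ if $s$ and $s'$ have the same sign, and $0$ otherwise. The limiting covariance is $\min(|s|,|s'|)\mathbf 1_{ss'>0}$. Positive and negative offsets thus give two independent Gaussian random walks. Letting $s_0\to\infty$ proves the formula. ∎

**Proof of Theorem 3(b).** Since $0<m<\mathbb Eh$, the strictly concave function defining $J$ has a maximizer $\lambda_1\in(0,\infty)$. Condition on the phases. For $s$ of order $r$, Chernoff's bound gives

$$
\mathbb P(M_N\le0\mid\text{phases})\le\exp\Big(-\sum_{i<N}\big[\lambda_1h_ig(S_i)-\log\psi(\lambda_1h_i)\big]+O(N/r)\Big).
$$

By the law of large numbers, the sum is $N(J+o(1))$ in probability. If $N\ge(1+\varepsilon)\log p/J$, a union bound handles all offsets of order above a large constant. Each of the $O(1)$ other offsets fails with probability $e^{-\Omega(N)}$ by Section A.5.

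For the converse, take $\ell=e^{\lambda hg(T)}/\psi(\lambda h)$ with $\lambda>\lambda_1$. Its $(A,B)$ marginal is uniform, and

$$
\mathbb E[\ell D]=m-\mathbb E[h\,(\log\psi)'(\lambda h)]<0.
$$

As $\lambda\downarrow\lambda_1$, we have $K_\ell(\mathbb Q^3)\to J$. Apply Lemma 4(b) with $\Theta=J/(1-\varepsilon)$. ∎

## B Entropy of Projections

### B.1 The Optimal Tilt

**Table 2.** Enclosures for the optimal tilt.

| Construction | $\lambda_*$ | $1-Z_*$ |
|---|---|---|
| Cos→Cos | $[0.35,0.37]$ | $[0.0219,0.0222]$ |
| Sq→Cos | $[0.23,0.24]$ | $[0.0229,0.0230]$ |
| Sq→Sq | $\frac18\log3\in[0.137,0.138]$ | $\frac{2-\sqrt3}{16}\in[0.0167,0.0168]$ |

For Sq→Sq, the entries follow from $Z(\lambda)=\frac78+\frac3{32}e^{-4\lambda}+\frac1{32}e^{4\lambda}$.

For the other two constructions, the moments $d_k=\mathbb ED^k$ are elementary integrals. With $u,u'$ as in Section A.1, Cos→Cos has

$$
d_k=2^{k-1}\,\mathbb E[\cos^ku']\;\mathbb E[\cos^ku\,(\cos2u-\cos T)^k].
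$$

Sq→Cos has $d_k=2^{k-2}\,\mathbb E(\cos S'-\cos T)^k$, where $S'$ has density $(\pi-|y|)/\pi^2$ on $[-\pi,\pi]$. Their values, rounded to the digits shown, are:

| | $d_1$ | $d_2$ | $d_3$ | $d_4$ | $d_5$ | $d_6$ |
|---|---|---|---|---|---|---|
| Cos→Cos | 0.135095 | 0.5 | 0.97097 | 2.90625 | 8.297 | 26.123 |
| Sq→Cos | 0.202642 | 1 | 1.84630 | 9 | 20.835 | 100 |

Let $P(\lambda)=\sum_{k=0}^5(-\lambda)^kd_k/k!$. On the intervals in Table 2 we have $e^{-\lambda D}\le3$. Taylor's theorem then gives

$$
0\le Z-P\le\lambda^6d_6/240,\qquad 0\le Z'-P'\le\lambda^5d_6/40 .
$$

For Cos→Cos, this yields $Z'(0.35)<-0.0005$, $Z'(0.37)>0.001$ and $Z(0.36)<0.9781$, while $P>0.9778$ throughout the interval. For Sq→Cos, it yields $Z'(0.23)<-0.003$, $Z'(0.24)>0.001$ and $Z(0.237)<0.9771$, while $P>0.9770$ throughout the interval. Convexity of $Z$ gives Table 2.

### B.2 Proof of Lemma 5

Write $\lambda=\lambda_*$ and $K=K_\ell$. Since $\mathbb E[\ell D]=0$, we have $K(\mathbb Q^3)=I$. We use the coordinates $(A,B,T)$, which differ from $(A,B,\Delta)$ by a unimodular map.

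**Reduction to six subspaces.** Projecting onto $U$ and then onto $U'$ is the same as projecting onto $U\cap U'$. Hence $\ell_U\ell_{U'}/\ell_{U\cap U'}$ is a probability density. The relative entropy of $\ell_{U+U'}$ with respect to it is nonnegative, which says that

$$
K(U)+K(U')\le K(U+U')+K(U\cap U').
$$

The same inequality holds for $\Phi(U)=K(U)-\frac I3\dim U$. Suppose that $\Phi^*=\sup\Phi>0$. Then the deficit $\Phi^*-\Phi$ is subadditive under sums of subspaces.

The density $\ell$ is invariant under the three maps sending $(A,B,T)$ to $(B,A,T)$, $(-A,-B,T)$ and $(A,B,-T)$. They generate the eight sign changes of the linear forms $S,R,T$. Choose $U$ with deficit below $\Phi^*/8$. The sum of its eight images is an invariant subspace with $\Phi>0$.

An invariant subspace is spanned by a subset of $\{S,R,T\}$, and $\Phi$ vanishes at $\{0\}$ and $\mathbb Q^3$. Naming subspaces by the angles they determine, it remains to prove

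$$
K(S),\,K(R),\,K(T)\le I/3,\qquad K(A,B),\,K(S,T),\,K(R,T)\le2I/3 .
$$

**A contraction inequality.** Put $\Psi(x)=x\log x-x+1$ and $w=e^{-\lambda D}\le3$. Define

$$
H(U)=\mathbb E\Psi(w_U)=Z_*K(U)+\Psi(Z_*).
$$

Then $H(\mathbb Q^3)=1-Z_*$. For $\kappa\le1$, a bound $H(U)\le\kappa(1-Z_*)$ implies $K(U)\le\kappa I$.

We have $\Psi(\frac{1+x}2)\le\frac3{10}\Psi(x)$ on $(0,3]$. Indeed, the right side minus the left is convex on $(0,\frac32]$ with a double zero at $1$, concave on $[\frac32,3]$, and positive at $3$.

Suppose $W\in(0,3]$ equals $1$ with probability at least $\frac12$. Its law is an equal mixture of the point mass at $1$ and another law. Jensen's inequality for the second law gives

$$
\Psi(\mathbb EW)\le\tfrac35\,\mathbb E\Psi(W). \tag{8}
$$

**The subspaces $(S,T)$ and $(R,T)$.** We have $w=1$ wherever $h=0$. By (1), inequality (8) applies conditionally on either pair. Hence $H(S,T),H(R,T)\le\frac35(1-Z_*)$.

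**The subspaces $(A,B)$, $S$ and $R$.** Integrating over $T$ gives

$$
1-Z_*-H(A,B)=\mathbb E\big[e^{-\lambda hg(S)}\,\Omega(\lambda h)\big],\qquad \Omega(t)=t\psi'(t)-\psi(t)\log\psi(t).
$$

The function $\psi$ is either $\cosh t$ or $\sum_k(t/2)^{2k}/k!^2$. These series give $\psi'\le t\psi''$, $\psi''\ge v(1+vt^2/2)$ and $\log\psi\le vt^2/2$. For $0\le t\le2\lambda$ we have $vt^2/2\le0.137$. Therefore

$$
\Omega'=t\psi''-\psi'\log\psi\ge vt(1-v^2t^4/4)\ge0.98\,vt,
$$

and so $\Omega(t)\ge0.49\,vt^2$.

The ratio $\mathbb E[h^3g(S)]/\mathbb Eh^2$ equals $\frac{128}{15\pi^2}$, $\frac8{\pi^2}$ and $1$ in the three constructions, so it is at most $1$. Jensen's inequality with weight $h^2$ gives

$$
1-Z_*-H(A,B)\ge0.49\,q\lambda^2e^{-\lambda}.
$$

By Table 2, the right side is at least $0.0105$, $0.01029$ and $0.0080$, respectively. Each value exceeds $\frac49(1-Z_*)$. Thus $H(A,B)\le\frac59(1-Z_*)$.

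Apply (8) to $\mathbb E[w\mid A,B]$, conditionally on $S$ or on $R$. This gives $H(S),H(R)\le\frac35\cdot\frac59(1-Z_*)=\frac13(1-Z_*)$.

**The subspace $T$.** The marginal density of $T$ is $\ell_T=\mathbb E_\ell[r_{\lambda h}]$, where $r_t=e^{tg}/\psi(t)$ and the expectation is over the law of $h$ under $\ell$. For $0\le t\le2\lambda$,

$$
r_t\ge e^{-t-vt^2/2}\ge0.4,\qquad \|r_t-1\|_2^2=\psi(2t)/\psi(t)^2-1\le vt^2 .
$$

For square outputs, the second bound reads $\tanh^2t\le t^2$. For cosine outputs and $t\le1$, it follows from $\psi(t)\ge1+t^2/4$ and

$$
\psi(2t)\le1+t^2+\tfrac5{16}t^4\le(1+\tfrac{t^2}2)(1+\tfrac{t^2}4)^2.
$$

Under $\ell$, the event $h=0$ has probability at least $\frac12$, so $\ell_T\ge0.7$. The ratio $\Psi(x)/(x-1)^2$ is decreasing and is below $0.56$ at $x=0.7$. Minkowski's inequality now gives

$$
K(T)\le0.56\,v\lambda^2(\mathbb E_\ell h)^2 .
$$

For square inputs, $\mathbb E_\ell h=2(1-\frac3{4Z_*})\le\frac12$.

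For Cos→Cos, we have $\mathbb Eh=4/\pi^2$, $\mathbb E[hD]=\frac14$ and $\mathbb E[hD^2]\le2\,\mathbb ED^2=1$. Since $e^{-x}\le1-x+\frac23x^2$ for $x\ge-0.74$,

$$
\mathbb E_\ell h\le\frac{4/\pi^2-\lambda/4+2\lambda^2/3}{Z_*}\le0.415 .
$$

Thus $K(T)$ is at most $0.0067$, $0.0041$ and $0.0027$ for Cos→Cos, Sq→Cos and Sq→Sq. In each case this is below $(1-Z_*)/3\le I/3$. All six inequalities hold, which proves Lemma 5. ∎
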